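# Coarse Preference Reporting in the Bottleneck Model: A Short Proof of the Quadratic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a bottleneck asks each vehicle to name a time slot, computes the dynamic system optimum (DSO) for these reports, and prices capacity at its shadow price. Sakai and Kawase (2026) proved, for a nonatomic population under binding capacity, that the gain from misreporting and the efficiency loss under truthful reports are at most quadratic in the slot width. Their incentive bound requires narrow slots and restricts the peakedness of demand, its smoothness, and the variation in the curvature of the cost. We derive both bounds from one exchange inequality and a count of used capacity. The proof assumes a nonatomic population, a bounded density of preferred arrival times, and a strictly convex schedule delay cost with a Lipschitz derivative. It needs neither the additional restrictions nor binding capacity. Under the same assumptions, it also gives a quadratic bound on the loss in any price-taking reporting equilibrium.

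*Key words:* bottleneck model; dynamic system optimum; approximate strategyproofness; time slots; tolling

## 1. Introduction

### 1.1. Background and Motivation

An operator who schedules vehicles through a bottleneck (Vickrey 1969) needs to know when they wish to arrive, and only the vehicles have this information. Sakai and Kawase (2026), hereafter SK, study a mechanism that asks only for a slot of width $\Delta$. The operator treats each slot midpoint as a true preference, computes the optimal schedule, and charges the multiplier of the capacity constraint.

SK measure the effect of this rounding by the largest misreporting gain $\varepsilon^*(\Delta)$ and the efficiency loss $L^*(\Delta)$. Their main results, Theorems 4.1 and 5.1, bound both by multiples of $\Delta^2$. The first proof establishes discrete concavity of the gain as a function of the misreported slot and then telescopes. The second perturbs the optimal start time and cancels terms in a Taylor expansion. This paper replaces the two proofs with one short argument.

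### 1.2. Main Results

Consider a nonatomic population of mass $N$ whose density of preferred arrival times is at most $\rho$ times the capacity. Suppose that the schedule delay cost is strictly convex and has a $K$-Lipschitz derivative. When the population reports truthfully, we prove for every slot width that divides the assignment window that

$$
\varepsilon^*(\Delta)\le B\Delta^2,\qquad L^*(\Delta)\le NB\Delta^2,\qquad\text{where } B:=\frac{K(2\rho+1)}{4}. \tag{1}
$$

The idea is to compare a vehicle's assigned time with the time it would pick if it could choose freely under the same toll. Its *regret*, the cost difference between these two times, is at most $K$ times their distance times the rounding error. The distance is $O(\Delta)$ because no other slot is served between the two times. A misreport cannot save more than the regret, and the efficiency loss cannot exceed the total regret.

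### 1.3. Related Work

The model, the mechanism and both quadratic rates are due to SK, and we know of no other proof of their theorems. Their Lemma 4.1 already uses the optimality conditions to cancel the first-order effect of a move to an adjacent slot.

In the bottleneck literature, the linear programming approach was developed by Iryo and Yoshii (2007), among others. Akamatsu et al. (2021) treat its duality in continuous time and explain the sorting of users by the Monge property of the cost.

In mechanism design, Wilson (1989) and Blumrosen et al. (2007) obtain quadratic welfare losses for finitely many priority classes and bids, respectively. The price-taking view of incentives follows Azevedo and Budish (2019).

Two of our tools are standard, and we prove both in the form needed. Adding two optimality inequalities to obtain monotonicity is the usual exchange argument of comparative statics and incentive theory (Topkis 1978, Rochet 1987). Passing from individual regret to total loss is the $\varepsilon$-complementary slackness argument for assignment problems (Bertsekas 1988). Our contribution is the regret bound of Lemma 3.2, which handles all misreports at once and yields both theorems.

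### 1.4. Paper Organization

Section 2 gives the assumptions. Section 3 describes the mechanism and states two lemmas. Sections 4 and 5 state the incentive and efficiency bounds. Section 6 compares the proofs and treats strategic reporting, and Section 7 concludes. The proofs are in Appendix A and use no result of SK. Appendix B settles a point about the domain of the cost assumption.

## 2. Basic Assumptions

### 2.1. Network

A mass $N$ of vehicles passes one bottleneck of capacity $\mu$ during the window $\mathcal T=[0,T]$, where $T\ge N/\mu$. The binding capacity setting of SK is $T=N/\mu$. Allowing a longer window also covers a freely chosen start time, which their efficiency proof uses, and partial congestion.

### 2.2. Users and Schedule Delay Cost

A vehicle's *type* is its preferred arrival time $\theta\in\mathcal S=[\theta^-,\theta^+]\subseteq\mathcal T$. As in SK, the population is nonatomic, so one vehicle's report affects neither the aggregate flow nor the toll.

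**Assumption 2.1 (Bounded density).** Types have a density $\nu$ on $\mathcal S$ with total mass $N$ and $0\le\nu\le\nu^{\mathrm{peak}}<\infty$. We write $\rho:=\nu^{\mathrm{peak}}/\mu$.

**Assumption 2.2 (Schedule delay cost).** Type $x$ arriving at time $t$ incurs $c(x,t)=h(x-t)$. The function $h$ is differentiable on $[-T,T]$ and satisfies:

- (H1) $h\ge0$ and $h(0)=0$;
- (H2) $0<h'(z')-h'(z)\le K(z'-z)$ whenever $z<z'$.

SK's conditions (C1) and (C4) give these properties with $K=\ddot c_{\max}$. They write (C4) for types in $\mathcal S$, but their proofs also apply it at slot midpoints, which may lie outside $\mathcal S$. We therefore state (H2) for all types in $\mathcal T$. Appendix B shows that their theorems also follow under the narrower wording.

## 3. The Slot-Based DSO Mechanism

### 3.1. Operational Rules

Let $T/\Delta$ be an integer, and cut $\mathcal T$ into cells of width $\Delta$. The set $\mathcal S_\Delta$ of *slots* consists of their midpoints. Each vehicle reports a slot, and $d(s)$ is the mass reporting $s$.

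The truthful report of type $\theta$ is a nearest slot $r(\theta)$. Under truthful reporting,

$$
|\theta-r(\theta)|\le\Delta/2,\qquad d(s)/\mu\le\rho\Delta. \tag{2}
$$

### 3.2. The Slot-Based DSO Problem

The operator chooses flows $q(s,t)\ge0$ to minimize $\sum_s\int_{\mathcal T}c(s,t)q(s,t)\,dt$ subject to

$$
\sum_s q(s,t)\le\mu,\qquad \int_{\mathcal T}q(s,t)\,dt=d(s).
$$

The toll $p(t)\ge0$ is defined as the multiplier of the first constraint. With $\lambda(s)$ the multiplier of the second, this means that for all $s$ and $t$,

$$
c(s,t)+p(t)\ge\lambda(s),\quad\text{with equality if } q(s,t)>0, \tag{3}
$$

$$
\sum_s q(s,t)=\mu\quad\text{if } p(t)>0. \tag{4}
$$

These are the standard optimality conditions of the program (Akamatsu et al. 2021, Section 4.2). Our results hold for every feasible flow and multipliers satisfying them. Adding a constant to the toll affects none of the quantities we bound.

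### 3.3. Assignment and Toll Pattern

Conditions (3) and (4) give $p(t)=\max\{0,\max_s[\lambda(s)-c(s,t)]\}$, so the toll is continuous. For $x,t\in\mathcal T$, define the generalized cost and the *regret* by

$$
G(x,t):=c(x,t)+p(t),\qquad R(x,t):=G(x,t)-\min_{v\in\mathcal T}G(x,v)\ge0 .
$$

Call $t$ *best for* $x$ if $R(x,t)=0$. By (3), every time with $q(s,t)>0$ is best for $s$.

The next two lemmas hold under Assumption 2.2 for any reported demand $d$.

**Lemma 3.1 (Exchange inequality).** *If $t$ is best for $x$ and $u$ is best for $y$, then*

$$
0\le R(y,t)\le K(y-x)(u-t).
$$

*Proof.* See Appendix A.1.

In particular $(y-x)(u-t)\ge0$, so best times are ordered like types.

**Lemma 3.2 (Regret bound).** *Let $\theta\in\mathcal S$, and let $s$ be a slot such that no other slot lies in the closed interval between $s$ and $\theta$. If $t$ is best for $s$, then*

$$
R(\theta,t)\le K\,|\theta-s|\left(\frac{d(s)}{\mu}+|\theta-s|\right).
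$$

*Proof.* See Appendix A.2.

### 3.4. Individual Vehicle Costs and True System Cost

A vehicle reporting $s$ receives a random time $\tau_s$ with density $q(s,\cdot)/d(s)$. If $d(s)=0$, a case SK leave unspecified, we give it a best time for $s$. Thus $\tau_s$ is always almost surely best for $s$. The expected cost to type $\theta$ is

$$
C_\Delta(s;\theta):=\mathbb E\,G(\theta,\tau_s).
$$

This agrees with SK's definition. By Lemma 3.1, two slots share at most one best time. Under binding capacity, $q(s,\cdot)$ therefore takes only the values $0$ and $\mu$ almost everywhere, and $\tau_s$ is uniform on the times assigned to $s$.

An *assignment* is a measure $\pi$ on $\mathcal S\times\mathcal T$ with type marginal $\nu(\theta)\,d\theta$ and time marginal at most $\mu\,dt$. Its true system cost is $J(\pi):=\int c\,d\pi$.

## 4. Strategyproofness Analysis

With the flow and toll computed from truthful reports, the largest misreporting gain is

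$$
\varepsilon^*(\Delta):=\sup_{\theta\in\mathcal S,\ s\in\mathcal S_\Delta}\bigl[C_\Delta(r(\theta);\theta)-C_\Delta(s;\theta)\bigr].
$$

**Theorem 4.1 (Quadratic bound on the misreporting gain).** *Under Assumptions 2.1 and 2.2, for every $\Delta$ dividing $T$,*

$$
\varepsilon^*(\Delta)\le\frac{K(2\rho+1)}{4}\,\Delta^2 .
$$

*Proof.* See Appendix A.3.

SK's Theorem 4.1 gives this rate under binding capacity and four further restrictions:

- the peak load satisfies $1<\rho<2$;
- the ratio of the least to the greatest curvature of the cost exceeds $\eta+\eta^2$, where $\eta=1-1/\rho$;
- the density has a sufficiently small Lipschitz constant;
- the width $\Delta$ is below a threshold.

None of these is needed here. In particular, the theorem covers the triangular and Beta densities for which SK observed the quadratic rate numerically.

## 5. Efficiency Analysis

Let $\pi_\Delta$ be the assignment that sends type $\theta$ to $\tau_{r(\theta)}$. Let $J^*$ be the infimum of $J(\pi)$ over all assignments, which include the sorted schedule that SK use as their benchmark. The efficiency loss is $L^*(\Delta):=J(\pi_\Delta)-J^*$.

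**Theorem 5.1 (Quadratic bound on the efficiency loss).** *Under Assumptions 2.1 and 2.2, for every $\Delta$ dividing $T$,*

$$
L^*(\Delta)\le N\,\frac{K(2\rho+1)}{4}\,\Delta^2 .
$$

*Proof.* See Appendix A.4.

This gives SK's Theorem 5.1 without requiring binding capacity or a Lipschitz density.

## 6. Discussion

### 6.1. Comparison with the Original Proofs

SK follow a misreport one slot at a time, so they must limit how far a profitable misreport can go. They do so by estimating second differences of averages over intervals of unequal length, and the four restrictions above come from that argument. Regret compares the assigned time with every time in the window, so the length of a misreport never enters. The efficiency bound then follows by integration, with no need to compute or perturb the exact optimum.

The constants also improve. Binding capacity implies $\rho\ge1$, and then $B\le\frac34K\rho$, while SK's incentive constant is at least $K\rho$. In their uniform example, where $\rho=4/3$, the constant falls from $40K/3$ to $11K/12$. The two explicit terms of their efficiency constant sum to $K(1+\rho)(1+3\rho)/8$, which also exceeds $B$ for $\rho\ge1$.

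### 6.2. Strategic Reporting

SK argue heuristically that the loss stays quadratic when all vehicles report strategically, and they leave the analysis open. Lemma 3.2 applies to this case as well.

A *reporting equilibrium* is a measurable, possibly randomized, rule from types to slots under which almost every vehicle minimizes $C_\Delta(\cdot\,;\theta)$. The flow and toll are computed from the demand that the rule induces, and empty slots are treated as in Section 3.4.

**Proposition 6.1 (Loss in equilibrium).** *Under Assumptions 2.1 and 2.2, for every $\Delta$ dividing $T$, the assignment $\pi$ induced by any reporting equilibrium satisfies $J(\pi)-J^*\le4NB\Delta^2$.*

*Proof.* See Appendix A.5.

We do not address the existence or uniqueness of such an equilibrium.

## 7. Conclusion

For a nonatomic population with a bounded density and a strictly convex cost with Lipschitz derivative, truthful reporting gives every vehicle a time whose generalized cost is within $B\Delta^2$ of its minimum. Both main theorems of SK follow from this fact. The argument relies on the ordering of one-dimensional types and on price taking. It does not cover several cost classes or the price impact of a vehicle in a finite population.

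## Appendix A. Proof Details

### A.1. Proof of Lemma 3.1

For any $x,y,t,u\in\mathcal T$, the tolls cancel in the following sum:

$$
\begin{aligned}
&[G(y,t)-G(y,u)]+[G(x,u)-G(x,t)]\\
&\qquad=\int_t^u\bigl[h'(y-v)-h'(x-v)\bigr]\,dv=\kappa\,(y-x)(u-t).
\end{aligned} \tag{5}
$$

Here $\kappa$ is an average of difference quotients of $h'$, so $0<\kappa\le K$ by (H2). If $x=y$ or $t=u$, take $\kappa=K$.

Under the hypotheses of the lemma, the two brackets on the left are $R(y,t)$ and $R(x,u)$, and both are nonnegative. Hence $(y-x)(u-t)\ge0$ and $R(y,t)\le K(y-x)(u-t)$. ∎

### A.2. Proof of Lemma 3.2

The case $\theta=s$ is trivial, and by symmetry we may assume $s<\theta$. Let $u$ be best for $\theta$. Lemma 3.1 gives $t\le u$ and

$$
R(\theta,t)\le K(\theta-s)(u-t). \tag{6}
$$

It remains to bound $u-t$.

*Step 1: Types that choose a time between $t$ and $u$.* Suppose $v\in(t,u)$ is best for a type $x\in\mathcal T$. Lemma 3.1 gives $(x-s)(v-t)\ge0$ and $(\theta-x)(u-v)\ge0$. Hence $x\in[s,\theta]$.

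*Step 2: Counting capacity.* Split the times $v\in(t,u)$ into two sets.

- Suppose capacity is full at $v$. By Step 1, every slot served at $v$ lies in $[s,\theta]$ and so equals $s$. Thus $q(s,v)=\mu$, and these times have measure at most $d(s)/\mu$.
- Suppose capacity is not full at $v$. Then $p(v)=0$ by (4), so $G(v,v)=0$ and $v$ is best for the type $x=v$. By Step 1, $v\in[s,\theta]$. These times have measure at most $\theta-s$.

Therefore $u-t\le d(s)/\mu+(\theta-s)$. Substituting in (6) proves the lemma. ∎

### A.3. Proof of Theorem 4.1

Slots are $\Delta$ apart, so no other slot lies between $\theta$ and $r(\theta)$. By Lemma 3.2 and (2), almost surely

$$
R(\theta,\tau_{r(\theta)})\le K\,\frac\Delta2\left(\rho\Delta+\frac\Delta2\right)=B\Delta^2. \tag{7}
$$

Since regret is nonnegative, every report $s$ satisfies

$$
C_\Delta(r(\theta);\theta)-C_\Delta(s;\theta)=\mathbb E\,R(\theta,\tau_{r(\theta)})-\mathbb E\,R(\theta,\tau_s)\le B\Delta^2 .\qquad ∎
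$$

### A.4. Proof of Theorem 5.1

Let $\pi$ be any assignment. The time marginal of $\pi_\Delta$ is $\sum_s q(s,t)\,dt$, so $p\ge0$ and (4) give

$$
\int p\,d\pi\le\mu\int_{\mathcal T}p\,dt=\int p\,d\pi_\Delta .
$$

The difference $G-R$ depends only on the type, and the two assignments have the same type marginal. Therefore

$$
J(\pi_\Delta)-J(\pi)\le\int G\,d\pi_\Delta-\int G\,d\pi=\int R\,d\pi_\Delta-\int R\,d\pi\le NB\Delta^2,
$$

by (7) and $R\ge0$. Take the supremum over $\pi$. ∎

### A.5. Proof of Proposition 6.1

Consider a vehicle of type $\theta$ that reports $s$. After discarding a null set of vehicles, we may assume that $s$ is an optimal report, that $d(s)>0$, and that $\theta$ is not a slot midpoint.

*Step 1: No slot is skipped.* Suppose another slot $s'$ lies between $\theta$ and $s$, say $\theta<s'<s$. Draw $t=\tau_{s'}$ and $u=\tau_s$ independently. Almost surely $t\le u$ by Lemma 3.1, and $t\ne u$ because $\tau_s$ has a density.

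Apply (5) with $x=\theta$ and $y=s'$. The right side is positive, and the first bracket is nonpositive because $t$ is best for $s'$. So $G(\theta,u)>G(\theta,t)$ almost surely, which contradicts the optimality of $s$.

*Step 2: Regret and loss.* Step 1 gives $|\theta-s|\le\Delta$ for almost every vehicle, and hence $d(s)/\mu\le2\rho\Delta$ for every slot. Lemma 3.2 now bounds the regret by $K\Delta(2\rho\Delta+\Delta)=4B\Delta^2$. The argument of Appendix A.4 applies to the induced assignment, with this bound in place of (7). ∎

## Appendix B. Domain of the Curvature Condition

This appendix is needed only if SK's condition (C4) is read as excluding slot midpoints outside $\mathcal S$. Suppose that $T=N/\mu$, that $h$ is convex and continuously differentiable with (H1), and that (H2) is known only on $Z=[\theta^--T,\theta^+]$. We check Appendix A.2 for truthful reports and $s=r(\theta)$.

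Capacity is full at almost every time, so only the first case of Step 2 matters. Identity (5) is then applied only to pairs drawn from $\theta$, $s$ and the occupied slots. The closed interval between any two distinct such types meets $\mathcal S$. Its translate by $-v$, for $0<v<T$, therefore meets the interior of $Z$, and $\kappa>0$ still holds.

The bound $\kappa\le K$ is needed only in (6), for deviations $x-v$ with $x$ between $s$ and $\theta$ and $v$ between $t$ and $u$. These lie in $Z$ if $s\in\mathcal S$. If $s<\theta^-$, no earlier slot is occupied and no later slot is served before $u$, so $u\le\rho\Delta$. The deviations then lie in $Z$ provided $(\rho+\frac12)\Delta\le T$. The case $s>\theta^+$ is symmetric.

Thus (1) holds for $\Delta\le T/(\rho+\frac12)$, which gives SK's incentive theorem. For larger $\Delta$, the bound $h\le KT^2/2$ on $Z$ yields $L^*(\Delta)\le\frac12NK(\rho+\frac12)^2\Delta^2$, which completes their efficiency theorem.
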